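# Uniform improvement of the Naive Bayes rule for high dimension low sample size data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Naive Bayes method is studied in the model for which it was designed, two Gaussian classes with a common diagonal covariance matrix. We show that it is inadmissible in every dimension $d\ge2$, for all sample sizes and all cut-offs. Specifically, we construct rules whose two misclassification probabilities are both strictly smaller whenever the class means differ. We then let $d$ tend to infinity with a fixed total sample size greater than six. We find a necessary and sufficient condition for perfect classification by rules that do not depend on the units or the order of the variables, and we show that it is attained by rules that are never worse than Naive Bayes. In particular, the errors of an improved rule tend to zero in situations where those of Naive Bayes tend to $1/2$.

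*AMS subject classifications:* primary 62H30; secondary 62C15, 62E20.

*Keywords:* Admissibility; Binary discrimination; Classification boundary; High dimensional data; Naive Bayes.

## 1. Introduction

This paper concerns the Naive Bayes (NB) method in the High Dimension, Low Sample Size (HDLSS) setting, where the dimension $d$ grows and the class sizes $m$ and $n$ stay fixed. For Gaussian classes with a common diagonal covariance matrix, Bolivar-Cime and Marron [3] compared the NB normal vector with those of the Mean Difference (MD), Support Vector Machine, Distance Weighted Discrimination and Maximal Data Piling methods. They found that NB can be inconsistent when the other four are consistent, and that its behavior depends on the form of the mean vector as well as on its length. Yet NB is the only one of the five that was built for this model, and the only one that does not depend on the units of the variables. This suggests the question studied here. *Is there a rule that is better than NB for every pair of distinct means and every diagonal covariance matrix? If so, how much can be gained without losing anywhere?*

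The classical admissibility results for Gaussian discrimination are positive. Ellison [7], Das Gupta [5] and Kiefer and Schwartz [14] proved the admissibility of likelihood rules when the covariance matrix is known or completely unknown. The NB rule has mainly been studied with growing sample sizes; see Bickel and Levina [2] and Fan and Fan [8]. It has been modified by feature selection [8], variance shrinkage [17] and bias correction [11], but to our knowledge no rule has been shown to dominate it. For fixed sample sizes, Ingster et al. [12] found the sharp classification boundary when the variances are equal and the nonzero mean differences have a common value. Delaigle et al. [6] use Student statistics to deal with unknown marginal distributions, with growing sample sizes. In hypothesis testing, the power enhancement of Fan et al. [9] adds sensitivity to sparse signals at a cost that vanishes asymptotically. In the present paper the variances and the mean differences are arbitrary, the sample sizes are fixed, and the improvement has no cost in any dimension.

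The rules are described in Section 2. The starting point is that NB depends on certain signs which, after conditioning, carry no information about the class, so that in effect it tosses coins. The improved rule replaces these coins by a conditional $p$-value. In Section 3 we show that this lowers both misclassification probabilities. We also determine exactly when perfect classification is possible as $d\to\infty$, and we show that improved rules reach this limit. Section 4 contains a discussion, and the proofs are in Section 5.

## 2. Discrimination rules

The class $C_+$ consists of $m\ge1$ vectors with distribution $N_d(\mu+v_d,\Sigma_d)$, and the class $C_-$ of $n\ge1$ vectors with distribution $N_d(\mu,\Sigma_d)$. A new vector $z$ has one of these two distributions. All vectors are independent, and $\mu$, $v_d$ and $\Sigma_d=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$ are unknown. We use the following notation:

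- $N=m+n\ge3$, $\ \nu=N-2$, $\ \kappa=N-1$, $\ a=1+1/m$ and $b=1+1/n$.
- $\theta=(\theta_1,\dots,\theta_d)$, where $\theta_k=v_d^{(k)}/\sigma_k$.
- $P_+$ and $P_-$ are the laws of all the data when $z$ belongs to $C_+$ and $C_-$ respectively, and $P_0$ is their law when $v_d=0$.
- $c$ and $C$ are positive constants that may change from line to line. Unless otherwise indicated they depend only on $m$ and $n$.

A *rule* $\delta$ gives the probability of assigning $z$ to $C_+$ as a function of the data. Its misclassification probabilities are $e_+(\delta)=E_+(1-\delta)$ and $e_-(\delta)=E_-\delta$. It is *inadmissible* if another rule has neither error larger at any parameter value, and has a smaller error at some parameter value. A sequence of rules is *perfect* if $e_++e_-\to0$ as $d\to\infty$.

A rule is *invariant* if it is unchanged by permutations of the variables and by invertible affine transformations of each variable separately.

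### 2.1. Naive Bayes

Let $\bar x_+$ and $\bar x_-$ be the class means, and let $S_k\sim\sigma_k^2\chi^2_\nu$ be the within-class sum of squares of the $k$-th variable. The NB rule with cut-off $\tau$ is the invariant rule

$$
\delta_\tau=\mathbf 1\Big\{\sum_{k=1}^d\xi_k>\tau\Big\},\qquad
\xi_k=\frac{(z^{(k)}-\bar x_-^{(k)})^2-(z^{(k)}-\bar x_+^{(k)})^2}{S_k}. \tag{1}
$$

The NB hyperplane of [2,3] corresponds to $\tau=0$. In asymptotic statements we use the bias-corrected cut-off of [11],

$$
\tau_d=E_0\sum_k\xi_k=\frac{d\,(1/n-1/m)}{N-4},
$$

which is zero when $m=n$.

### 2.2. Reduction of a variable to two correlations

We fix a variable and omit its index. Centering its $N+1$ values and dividing by the norm gives a unit vector $\omega$ in the $N$-dimensional space of centered vectors. We identify $\omega$ with $-\omega$. Up to null sets, the invariant rules are then the symmetric functions of $\omega_1,\dots,\omega_d$.

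Let $u_+$ and $u_-$ be the centered and normalized indicator vectors of $C_+\cup\{z\}$ and of $C_+$ respectively. Their inner product is $\rho=(ab)^{-1/2}$. Put $\bar\rho=(1-\rho^2)^{1/2}$ and

$$
r_\pm=\langle\omega,u_\pm\rangle,\qquad t_\pm=\frac{|r_\pm|}{(1-r_\pm^2)^{1/2}}.
$$

Thus $r_\pm$ is the correlation between the variable and the labels when $z$ is placed in $C_\pm$, and $\kappa^{1/2}t_\pm$ is the corresponding absolute Student statistic.

The squared distance from $\omega$ to the plane spanned by $u_+$ and $u_-$ is

$$
q=1-\frac{r_+^2-2\rho r_+r_-+r_-^2}{1-\rho^2}. \tag{2}
$$

When the total sum of squares is normalized to one, we have $S=q$ and

$$
(z-\bar x_+)^2=a(1-r_+^2-q),\qquad (z-\bar x_-)^2=b(1-r_-^2-q).
$$

Hence

$$
\xi=\frac Dq+a-b,\qquad D=b(1-r_-^2)-a(1-r_+^2). \tag{3}
$$

Under $P_0$ the vector $\omega$ is uniform, so $(r_+,r_-)$ has density proportional to $q^{(N-4)/2}$ on $\{q>0\}$. Under $P_\pm$ the centered values divided by $\sigma$ have identity covariance and mean $\lambda_\pm\theta u_\pm$, where

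$$
\lambda_+^2=\frac{(m+1)n}{N+1},\qquad \lambda_-^2=\frac{m(n+1)}{N+1}.
$$

Integrating out the norm and the sign shows that the density of $\omega$ with respect to its law under $P_0$ is

$$
L_{\lambda_\pm\theta}(r_\pm),\qquad\text{where}\quad L_\lambda(r)=e^{-\lambda^2/2}E\cosh(\lambda r\chi_N). \tag{4}
$$

For $\lambda\ne0$ the function $L_\lambda$ is even, convex and strictly increasing in $|r|$. Also $L_\lambda(1)=E|g+\lambda|^\kappa/E|g|^\kappa$, where $g$ is standard normal. Therefore

$$
L_\lambda(r)\ge e^{-\lambda^2/2},\qquad |L_\lambda(r)-1|\le C(\lambda^2+|\lambda|^\kappa),\qquad |r|\le1. \tag{5}
$$

Finally, under $P_\pm$,

$$
t_\pm\sim|g+\lambda_\pm\theta|/\chi_\kappa, \tag{6}
$$

with independent numerator and denominator. In particular $|r_\pm|$ is stochastically increasing in $|\theta|$ under $P_\pm$.

### 2.3. The improved rule

The densities (4) do not involve the sign of $r_+r_-$, but the NB score (3) does. Given $(|r_+|,|r_-|)$, let $q_1$ and $q_{-1}$ be the values of (2) when this sign is $1$ and $-1$ respectively. Both signs are possible on the set

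$$
W=\{q_{-1}>0\}=\{r_+^2+2\rho|r_+r_-|+r_-^2<1-\rho^2\}.
$$

Fix a constant $\varepsilon>0$, depending only on $m$ and $n$, small enough for Lemma 3.1 below to hold. Put $t_0=\varepsilon^{-2}$ and

$$
V_\pm=\Big\{\rho-\bar\rho\varepsilon<\frac{r_\mp}{r_\pm}<\rho+2\bar\rho\varepsilon,\ \ \pm\xi>\varepsilon^{-3}\Big\}.
$$

The sets $W$, $V_+$ and $V_-$ are disjoint. For the $k$-th variable we define two statistics.

- $Y_k$ records which of these three sets, if any, contains $\omega_k$. It also records $(|r_+|,|r_-|)$ if $\omega_k\in W$, and $\xi_k$ otherwise.
- $T_k=t_+\mathbf 1\{t_+>t_0\}-t_-\mathbf 1\{t_->t_0\}$.

Let $Y=(Y_1,\dots,Y_d)$. For $j\ge0$ let $h_j(x)=\operatorname{sign}(x)\mathbf 1\{|x|>2^jt_0\}$, and define

$$
Z_j=\frac{2^{j\kappa/2}}{d^{1/2}}\sum_{k=1}^d\big(h_j(T_k)-E_0[h_j(T_k)\mid Y_k]\big),\qquad G=\sum_{j\ge0}f_j(Z_j). \tag{7}
$$

Here the $f_j$ are any strictly increasing functions with $f_j(0)=0$. Given $Y$, the $T_k$ are bounded, so the sum defining $G$ is finite.

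Let $U$ be uniform on $(0,1)$ and independent of the data. Put

$$
\pi=P_0\Big(\sum_k\xi_k>\tau\ \Big|\ Y\Big),\qquad
p=\big[P_0(G>x\mid Y)+U\,P_0(G=x\mid Y)\big]_{x=G}. \tag{8}
$$

The *improved rule* $\delta^*_\tau$ assigns $z$ to $C_+$ if and only if $p<\pi$. It is invariant, and the conditional laws in (7) and (8) contain no unknown parameters.

Improving a procedure by a conditional test with the same conditional level is an idea from the complete class theory of Matthes and Truax [16]. The point of the construction above is that a single conditioning works for both classes and for all values of $\theta$.

## 3. Results for the misclassification probabilities

The first result holds for finite $d$ and for every choice of the functions $f_j$.

**Theorem 3.1.** *Let $N\ge3$, $d\ge2$ and $\tau\in\mathbb R$. For every $\mu$, every $\Sigma_d$ and every $v_d\neq0$,*

$$
e_+(\delta^*_\tau)<e_+(\delta_\tau)\qquad\text{and}\qquad e_-(\delta^*_\tau)<e_-(\delta_\tau).
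$$

*When $v_d=0$ the two rules have the same errors. In particular, NB is inadmissible for every cut-off.*

The condition $d\ge2$ cannot be dropped. If $d=1$, $m=n$ and $\tau=0$, then NB coincides with MD and with the maximum likelihood rule, which is admissible; see [5,7,14].

Theorem 3.1 rests on the following lemma. It says that, given $Y$, the NB score contains no further information, while each $T_k$ points towards the correct class.

**Lemma 3.1.** *If $\varepsilon$ is small enough, then $W$, $V_+$ and $V_-$ are disjoint, $\{t_\pm>t_0\}\subset V_\pm$, and the following hold.*

(a) *The conditional law of $\xi_k$ given $Y_k$ is the same under $P_+$, $P_-$ and $P_0$.*

(b) *For every real $x$,*
$$
P_-(T_k>x\mid Y_k)\le P_0(T_k>x\mid Y_k)\le P_+(T_k>x\mid Y_k).
$$
*Both inequalities are strict if $\theta_k\ne0$ and the middle term lies in $(0,1)$.*

(c) *We have $|T_k|\le C|\xi_k|^{1/2}$ and, for $x\ge t_0$,*
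$$
E_\pm\big[P_0(|T_k|>x\mid Y_k)\big]\le C\min\{x^{-1},\,(1+|\theta_k|)^\nu x^{-\kappa}\}.
$$

We now let $d\to\infty$ with $m$ and $n$ fixed. The vector $\theta$ may depend on $d$ in any way. The results involve two quantities,

$$
I_d=\frac{\|\theta\|^4}{d},\qquad
J_d=\frac1d\sum_{k=1}^d\sum_{l=1}^d\min(|\theta_k|,|\theta_l|)^{N-1}. \tag{9}
$$

The first depends only on the length of $\theta$, while the second depends on its form. As in [3, Proposition 3.1], we assume $N>6$ when studying NB. The next proposition shows that NB responds only to $I_d$. Thresholds of this kind are familiar for centroid rules [10].

**Proposition 3.1.** *Let $N>6$ and $\tau=\tau_d$.*

(a) *If $I_d\to\infty$, then NB is perfect. If $I_d\to0$, then both errors of NB tend to $1/2$.*

(b) *If $I_d$ is bounded, then $1/\pi$ and $1/(1-\pi)$ are bounded in probability as $d\to\infty$, under both $P_+$ and $P_-$.*

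*Consequently, NB is perfect if and only if $I_d\to\infty$.*

The improved rule also responds to $J_d$.

**Theorem 3.2.** *Let $N>6$ and $\tau=\tau_d$.*

(a) *If $I_d+J_d\to\infty$, then $\delta_\tau^*$ with $f_j(x)=w_jx$ is perfect, for suitable weights $w_j>0$ that depend only on $m$, $n$, $d$ and the unordered values $|\theta_k|$.*

(b) *With $f_j(x)=x|x|$, which uses no knowledge of $\theta$, the rule $\delta_\tau^*$ is perfect whenever*
$$
I_d+\frac{J_d}{(\log d)^{1/2}}\to\infty .
$$

By Theorem 3.1, the rule in (a) dominates NB even if its weights were chosen for the wrong $\theta$. The next theorem shows that both parts are sharp among all invariant rules, including those that are not required to dominate NB.

**Theorem 3.3.** *Let $N\ge3$.*

(a) *Every invariant rule satisfies*
$$
e_++e_-\ge\tfrac12\exp\{-C(1+I_d+J_d)^2\}.
$$

(b) *Let $\eta_d\to0$. For every sequence of invariant rules there is a sequence of vectors $\theta$, with $J_d\ge\eta_d(\log d)^{1/2}$ for large $d$, along which $\liminf(e_++e_-)\ge1$.*

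Thus, for $N>6$ and any given sequence $\theta$, the following three statements are equivalent:

1. Some sequence of invariant rules is perfect.
2. Some sequence of invariant rules that dominate $\delta_{\tau_d}$ in every dimension $d\ge2$ is perfect.
3. $I_d+J_d\to\infty$.

Consider the two forms of the mean vector in [3, Proposition 3.1], with variances bounded above and below. If $v_d=\beta_d\mathbf 1_d$, then NB is perfect exactly when $d\beta_d^4\to\infty$, and no invariant rule is perfect under a weaker condition. If $v_d=(d^s,0,\dots,0)^\top$, then with $f_j(x)=x|x|$ we obtain the following.

| Range of $s$ | Errors of NB | Errors of the improved rule |
|---|---|---|
| $s>1/4$ | tend to $0$ | tend to $0$ |
| $1/(N-1)<s<1/4$ | tend to $1/2$ | tend to $0$ |
| $s\le1/(N-1)$ | tend to $1/2$ | no invariant rule is perfect |

For the sample sizes $m=n=20$ simulated in [3], the critical exponent drops from $1/4$ to $1/39$.

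## 4. Discussion

The NB rule is inadmissible under its own assumptions, and no choice of cut-off repairs this. Its denominators $S_k$ depend on the signs of the products $r_+r_-$, which the invariant likelihoods ignore. When $I_d$ is bounded, these signs produce enough noise to leave the NB decision open given $Y$. The improved rule uses that freedom, and it is enough to reach the best possible condition for perfect classification.

The two examples above reverse the picture given by normal vectors. In [3] the NB direction is always inconsistent for the constant mean vector, while for the mean vector with one nonzero entry it has the same consistency threshold as the other four methods. In terms of misclassification, NB has the optimal threshold in the first case and misses it by a power of $d$ in the second.

The restriction to invariant rules in Theorem 3.3 expresses that nothing is known about the units of the variables. By the Hunt–Stein theorem [15, Section 8.5], the bound in (a) also holds for arbitrary rules if each error is replaced by its supremum over all parameters with the same unordered values $|\theta_k|$. If the variances are known to be equal, sparse differences of order $(\log d)^{1/2}$ are enough [12]. Arbitrary unknown variances therefore change a logarithmic boundary into a polynomial one, whose exponent is determined by the sample size.

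The improved rule is randomized and is not a hyperplane, and its gain for moderate $d$ may be small. We do not claim that it is itself admissible. It remains open whether NB is dominated by a hyperplane rule, and what replaces Theorem 3.2 when $N\le6$.

## 5. Proofs of results

Exchanging the two classes maps $(r_+,r_-)$ to $(-r_-,-r_+)$, changes the signs of $\xi$ and $T$, and exchanges $V_+$ with $V_-$. We use this symmetry throughout. By invariance we take $\mu=0$ and $\sigma_k=1$.

**Proof of Lemma 3.1.** We omit the index $k$. Choose the sign of $\omega$ so that $r_+>0$, and put

$$
\alpha=\frac{r_-/r_+-\rho}{\bar\rho},\qquad \beta=\frac q{r_+^2},\qquad Q(\alpha)=b(\bar\rho-\rho\alpha)^2-a\alpha^2 .
$$

From (2) and (3),

$$
t_+^{-2}=\alpha^2+\beta,\qquad r_-=\frac{\rho+\bar\rho\alpha}{(1+\alpha^2+\beta)^{1/2}},\qquad \xi=\frac{Q(\alpha)}\beta . \tag{10}
$$

In these coordinates $V_+=\{-\varepsilon<\alpha<2\varepsilon,\ \xi>\varepsilon^{-3}\}$. As $\varepsilon\to0$ we have, uniformly on $V_+$,

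$$
Q(\alpha)=b\bar\rho^2+O(\varepsilon),\quad \beta=O(\varepsilon^3),\quad r_+=1-O(\varepsilon^2),\quad r_-=\rho+\bar\rho\alpha+O(\varepsilon^2). \tag{11}
$$

Since $r_+^2<1-\rho^2$ on $W$, the sets $V_+$ and $W$ are disjoint for small $\varepsilon$. If $t_+>t_0$, then $|\alpha|<\varepsilon^2$ and $\beta<\varepsilon^4$, so $\omega\in V_+$ by (10). The same statements hold for $V_-$, and the sign of $\xi$ separates $V_+$ from $V_-$.

*Proof of (a):* Outside $W$, the score $\xi$ is a function of $Y$. On $W$ it is a function of $Y$ and the sign of $r_+r_-$. Under $P_0$ the two signs have conditional probabilities proportional to $q_1^{(N-4)/2}$ and $q_{-1}^{(N-4)/2}$. Both densities (4) are functions of $Y$ on $W$, so these probabilities are the same under $P_\pm$.

*Proof of (b):* Since $T=0$ outside $V_+\cup V_-$, by symmetry it suffices to work on $V_+$ and to consider the events $F=\{t_+>x\}$ with $x\ge t_0$.

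Under $P_0$, the component of $\omega/r_+$ orthogonal to $u_+$ has the standard Cauchy distribution in dimension $N-1$. One of its coordinates is $\alpha$, and $\beta$ is the sum of the squares of the other $\nu$ coordinates. Thus $(\alpha,\beta)$ has density proportional to $\beta^{\nu/2-1}(1+\alpha^2+\beta)^{-N/2}$. Substituting $\beta=Q(\alpha)/\xi$, the conditional density of $\alpha$ given $Y$ is proportional to

$$
Q(\alpha)^{\nu/2}\big(1+\alpha^2+Q(\alpha)/\xi\big)^{-N/2},\qquad -\varepsilon<\alpha<2\varepsilon. \tag{12}
$$

After normalization this is $(1+O(\varepsilon))/(3\varepsilon)$, uniformly in $\xi>\varepsilon^{-3}$. By (11),

$$
\bar r:=E_0[r_-\mid Y]=\rho+\bar\rho\varepsilon/2+O(\varepsilon^2).
$$

On $F$ we have $r_-=\rho+O(\varepsilon^2)$. We can therefore fix $\varepsilon$ so small that $0<r_-<\bar r$ on $F$.

There is nothing to prove if $\theta=0$, so let $\theta\neq0$. By (4),

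$$
P_\pm(F\mid Y)=\frac{E_0[\mathbf 1_FL_{\lambda_\pm\theta}(r_\pm)\mid Y]}{E_0[L_{\lambda_\pm\theta}(r_\pm)\mid Y]}.
$$

The density $L_{\lambda_+\theta}(r_+)$ is a strictly increasing function of $t_+$, so it is larger at every point of $F$ than at every point outside $F$. This gives the assertion for $P_+$. For $P_-$, monotonicity and Jensen's inequality give, on $F$,

$$
L_{\lambda_-\theta}(r_-)<L_{\lambda_-\theta}(\bar r)\le E_0[L_{\lambda_-\theta}(r_-)\mid Y].
$$

Hence $P_-(F\mid Y)\le P_0(F\mid Y)$, with strict inequality when the right side is positive.

*Proof of (c):* By (10) and (11), $t_+>x\ge t_0$ implies $|\alpha|<1/x$ and $\xi>cx^2$. This gives the bound on $|T|$. Since the conditional density of $\alpha$ is bounded, it also gives

$$
P_0(|T|>x\mid Y)\le Cx^{-1}\mathbf 1\{|\xi|>cx^2\}.
$$

The numerator of $\xi$ in (1) is independent of $S$, and its absolute moment of order $\nu/2$ is at most $C(1+|\theta|)^\nu$. Also $P(S<y)\le Cy^{\nu/2}$. Therefore $P_\pm(|\xi|>cx^2)\le C(1+|\theta|)^\nu x^{-\nu}$, and (c) follows because $\kappa=\nu+1$. □

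**Proof of Theorem 3.1.** Given $Y$, the variables remain independent. By Lemma 3.1(a),

$$
E_+[\delta_\tau\mid Y]=E_-[\delta_\tau\mid Y]=\pi . \tag{13}
$$

Under $P_0$ the $p$-value in (8) is uniform given $Y$, so $P_0(p<\pi\mid Y)=\pi$. For fixed $Y$ and $U$, the indicator of $\{p<\pi\}$ is nondecreasing in each $T_k$. Lemma 3.1(b) now yields

$$
P_-(p<\pi\mid Y)\le\pi\le P_+(p<\pi\mid Y), \tag{14}
$$

with equalities if $v_d=0$. It remains to show that, when $v_d\ne0$, both inequalities are strict with positive probability. We may assume $\theta_1\ne0$.

Consider the arc $q_{-1}=0$ in the quadrant of values $(|r_+|,|r_-|)$. It joins $(\bar\rho,0)$ to $(0,\bar\rho)$, where $D$ equals $b-1/b>0$ and $1/a-a<0$ respectively. Along the arc, $q_1$ is positive in the interior and zero at the ends. Hence $D/q_1$ takes every real value on the open arc. Given $y\neq0$, choose a point of the arc with $D/q_1=y/2$. At all nearby points of $W$,

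$$
y\ \text{ lies strictly between }\ D/q_1\ \text{ and }\ D/q_{-1}. \tag{15}
$$

Now require that $\omega_3,\dots,\omega_d\in W$ and that $\omega_1\in V_+$, with $\xi_1$ so large that $0<P_0(T_1>t_0\mid Y_1)<1$. By (10) and (12), this has positive probability. The number

$$
y=\tau-(a-b)-\sum_{k\ne2}\xi_k
$$

is nonzero almost surely, so with positive conditional probability $\omega_2$ lies in $W$ and satisfies (15). In that case the sign of $r_+r_-$ in the second variable changes the NB decision. All sign patterns have positive probability given $Y$, and thus $0<\pi<1$.

For these values of $Y$, the statistic $G$ is a nondecreasing function of $T_1$ alone, and it takes at least two values with positive conditional probability. Distinct values of $G$ correspond to disjoint intervals of values of $p$. Since $0<\pi<1$, the function $P(p<\pi\mid Y,T_1)$ is therefore not almost surely constant in $T_1$. It equals a constant plus a nonnegative combination of the indicators $\mathbf 1\{T_1>2^jt_0\}$. At least one indicator with a positive coefficient has conditional $P_0$-probability in $(0,1)$. The strict part of Lemma 3.1(b) makes both inequalities in (14) strict. Since $P_+$, $P_-$ and $P_0$ have the same null sets, taking expectations completes the proof. □

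**Proof of Proposition 3.1.** We work under $P_+$. Write $z^{(k)}-\bar x_-^{(k)}=\theta_k+g_k$, where $g_k$ is centered normal and independent of $S_k$. Then

$$
\sum_k\xi_k-\tau_d=\Big(\sum_k\xi_k^0-\tau_d\Big)+\sum_k\frac{2\theta_kg_k}{S_k}+\sum_k\frac{\theta_k^2}{S_k}, \tag{16}
$$

where the $\xi^0_k$ are independent and have the law of $\xi_k$ under $P_0$. Since $N>6$, we have $ES_k^{-2}<\infty$. The three terms on the right therefore have second moments at most $Cd$, $C\|\theta\|^2$ and $C\|\theta\|^4$ respectively.

*Proof of (a):* If $I_d\to0$, the last two terms are $o_P(d^{1/2})$, and the central limit theorem gives $e_+\to1/2$. Suppose that $I_d\to\infty$. By the Cauchy–Schwarz inequality,

$$
\sum_k\frac{\theta_k^2}{S_k}\ge\frac{\|\theta\|^4}{\sum_k\theta_k^2S_k},
$$

and the denominator on the right is $O_P(\|\theta\|^2)$. The first two terms of (16) are $o_P(\|\theta\|^2)$, so $e_+\to0$.

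*Proof of (b):* Choose a compact set $W_0$ of values $(|r_+|,|r_-|)$, with nonempty interior, on which $q_{-1}>0$ and $r_+r_-D\ne0$. On $W_0$ the score $\xi$ is bounded, and its conditional variance given $Y$ is bounded below.

Let $\mathcal K=\{k:Y_k\in W_0\}$. All but $O(d^{1/2})$ indices have $|\theta_k|\le1$, and by (5) each of these belongs to $\mathcal K$ with probability at least $c$. Hence $|\mathcal K|\ge cd/2$ with probability tending to one. Put

$$
R_1=d^{-1/2}\sum_{k\in\mathcal K}\big(\xi_k-E_+[\xi_k\mid Y]\big),\qquad
R_2=d^{-1/2}\Big(\sum_k\xi_k-\tau_d\Big)-R_1 .
$$

These variables are independent given $Y$. Their second moments are bounded, by (16) and the boundedness of $\xi$ on $W_0$.

Given $\eta>0$, Markov's inequality provides $x_0$ such that $P_+(|R_2|\le x_0\mid Y)\ge1/2$ with probability at least $1-\eta$. When $|\mathcal K|\ge cd/2$ and $d$ is large, the Berry–Esseen theorem bounds both $P_+(R_1>x_0\mid Y)$ and $P_+(R_1<-x_0\mid Y)$ below by some $c_\eta>0$. By (13), $\min(\pi,1-\pi)\ge c_\eta/2$ with probability at least $1-\eta-o(1)$. This proves (b).

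The argument applies along any subsequence on which $I_d$ is bounded. Since $e_+(\delta_\tau)=E_+(1-\pi)$, the last assertion follows. □

**Proof of Theorem 3.2.** Both choices of $f_j$ are odd, so by symmetry it suffices to prove $e_+\to0$. Passing to subsequences, we may assume that $I_d$ either tends to infinity or is bounded. The first case follows from Theorem 3.1 and Proposition 3.1(a).

Suppose then that $I_d$ is bounded. Thus $J_d\to\infty$ in (a), and $J_d/(\log d)^{1/2}\to\infty$ in (b). By Proposition 3.1(b), it is enough to prove that $p\to0$ in $P_+$-probability.

*Step 1: Deterministic bounds.* Let $\mathcal N(x)=\#\{k:|\theta_k|>x\}$ and $\gamma_j=2^{j\kappa/2}d^{-1/2}\mathcal N(2^j)$. We have

$$
dJ_d=\int_0^\infty\kappa x^{\kappa-1}\mathcal N(x)^2\,dx .
$$

Since $\mathcal N(x)\le\|\theta\|^2/x^2$ and $\kappa>4$, any fixed bounded interval contributes $O(d)$ to the integral. Splitting the integral into dyadic intervals gives, for each fixed $\ell$,

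$$
\sum_{j\ge0}\gamma_j^2\le2J_d,\qquad \sum_{j\ge2\ell}\gamma_j^2\ge2^{-\kappa}J_d-O(1). \tag{17}
$$

In part (a) we take

$$
w_j=2^{-j}+\sum_{i\ge0}2^{-i}\gamma_{j+i},
$$

so that $\sum_jw_j^2\le C(1+J_d)$.

Let $A=d^{-1}\sum_k(1+|\theta_k|)^\nu\ge1$. The $k$-th largest of the values $|\theta_l|$ is at most $(dJ_d/k^2)^{1/\kappa}$, and $2\nu/\kappa>1$. Hence

$$
A\le C\big(1+d^{-1/\kappa}J_d^{\nu/\kappa}\big). \tag{18}
$$

It follows that $A=o(J_d)$ in (a) and $A(\log d)^{1/2}=o(J_d)$ in (b). Also $\log A=O(\log d)$, because $I_d$ is bounded.

*Step 2: A coupling.* By Lemma 3.1(b), on an enlarged probability space there are variables $T_k^0\le T_k$ with two properties. The triples $(Y_k,T_k,T_k^0)$ are independent, and the conditional law of $T_k^0$ given $Y_k$ is that of $T_k$ under $P_0$.

Define $Z_j^0\le Z_j$ and $G^0\le G$ by using $T^0_k$ in (7). Write $Z_j^0=\sum_k\zeta_{kj}$ for the corresponding sum over the variables. The sequences $(\zeta_{kj})_{j\ge0}$ are centered and independent for different $k$. By Lemma 3.1(c),

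$$
|\zeta_{kj}|\le2^{1+j\kappa/2}d^{-1/2},\qquad \sum_kE_+|\zeta_{kj}|\le CAd^{1/2}2^{-j\kappa/2}. \tag{19}
$$

Applying the first bound to the smaller index and the second to the larger gives

$$
\sum_kE_+|\zeta_{ki}\zeta_{kj}|\le CA\,2^{-|i-j|\kappa/2}. \tag{20}
$$

*Step 3: The noise.* We show that there are constants $b_d$ such that

$$
G^0=b_d+o_P(J_d). \tag{21}
$$

In (a), (20) gives $E_+(G^0)^2\le CA\sum_jw_j^2=o(J_d^2)$, so we may take $b_d=0$.

In (b), let $j_1$ be the largest integer with $2^{j_1\kappa}\le Ad$. Then $j_1=O(\log d)$. By (19), $E_+\sum_{j>j_1}|Z_j^0|\le CA^{1/2}$, so the terms with $j>j_1$ contribute $O_P(A)$ to $G^0$.

Let $G'$ be the sum of the remaining terms, and let $G'_k$ be the same sum with $Z^0_j-\zeta_{kj}$ in place of $Z_j^0$. Then

$$
|G'-G_k'|\le\sum_{j\le j_1}|\zeta_{kj}|H_{kj},\qquad H_{kj}=2|Z_j^0-\zeta_{kj}|+2A^{1/2}.
$$

The variables $H_{kj}$ do not depend on the $k$-th triple, and $E_+H_{kj}^2\le CA$ by (20). The Efron–Stein inequality [4, Theorem 3.1] gives $\operatorname{Var}G'\le\sum_kE_+(G'-G_k')^2$, since $G'_k$ does not depend on the $k$-th triple. Hence

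$$
\operatorname{Var}G'\le CA\sum_{i,j\le j_1}\sum_kE_+|\zeta_{ki}\zeta_{kj}|=O(A^2\log d)=o(J_d^2).
$$

This proves (21) with $b_d=E_+G'$.

*Step 4: The signal.* Fix an integer $\ell\ge1$. By (6) and Lemma 3.1(c), there are numbers $\eta_\ell\to0$, not depending on $d$, such that

$$
P_+(T_k^0\le2^jt_0<T_k)\ge1-\eta_\ell\qquad\text{whenever } j\ge\ell\text{ and }|\theta_k|>2^{j+\ell}.
$$

Call $j\ge\ell$ *good* if this event occurs for at least half of these $\mathcal N(2^{j+\ell})$ indices $k$. By Markov's inequality, each $j$ is good with probability at least $1-2\eta_\ell$.

For a good $j$ we have $Z_j-Z_j^0\ge2^{-1-\ell\kappa/2}\gamma_{j+\ell}$. Moreover $w_j\ge2^{-\ell}\gamma_{j+\ell}$, and $x|x|-y|y|\ge(x-y)^2/2$ for $x\ge y$. In both (a) and (b), it follows that

$$
f_j(Z_j)-f_j(Z_j^0)\ge c_\ell\gamma_{j+\ell}^2
$$

for some $c_\ell>0$. For every other $j$ this difference is nonnegative.

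By Markov's inequality again, the good indices carry at least half of $\sum_{j\ge\ell}\gamma_{j+\ell}^2$ with probability at least $1-4\eta_\ell$. Together with (17) and (21), this gives a constant $c_\ell'>0$ such that

$$
\liminf_{d\to\infty}P_+(G\ge b_d+c'_\ell J_d)\ge1-4\eta_\ell .
$$

On this event $p\le P_+(G^0\ge b_d+c_\ell'J_d\mid Y)$. The expectation of the right side tends to zero by (21). Letting $\ell\to\infty$ shows that $p\to0$ in probability. □

**Proof of Theorem 3.3.** For real $s$ write $L^\pm_s(\omega)=L_{\lambda_\pm s}(r_\pm)$. With $\varsigma$ running over the permutations of $\{1,\dots,d\}$, put

$$
\Lambda_\pm^\theta=\frac1{d!}\sum_\varsigma\prod_kL^\pm_{\theta_{\varsigma(k)}}(\omega_k),\qquad \bar L_\pm^\theta=\frac1d\sum_kL^\pm_{\theta_k}.
$$

The errors of an invariant rule do not change when $\theta$ is permuted. Therefore

$$
e_++e_-=E_0[(1-\delta)\Lambda_+^\theta+\delta\Lambda_-^\theta]\ge E_0\min(\Lambda_+^\theta,\Lambda_-^\theta). \tag{22}
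$$

We first fix a sign and omit it. As in [1], we bound moments by means of negative association. By Joag-Dev and Proschan [13], if $(X_1,\dots,X_d)$ is a uniformly random rearrangement of $d$ fixed numbers and the functions $\psi_k$ are nonnegative and nondecreasing, then $E\prod_k\psi_k(X_k)\le\prod_kE\psi_k(X_k)$.

Let $\varphi_1,\dots,\varphi_d$ be nonnegative nondecreasing functions of $|r|$. By (6), $E_0[L_s\varphi_k]$ is nondecreasing in $|s|$. Applying the preceding inequality to the numbers $|\theta_k|$ gives

$$
E_0\Big[\Lambda^\theta\prod_k\varphi_k(\omega_k)\Big]\le\prod_kE_0[\bar L^\theta\varphi_k].
$$

Each $\Lambda$ is itself an average of products of such functions. We may therefore apply this bound to one factor after another, which yields

$$
E_0[\Lambda^\theta\Lambda^{\theta'}]\le\big(E_0[\bar L^\theta\bar L^{\theta'}]\big)^d,\qquad E_0(\Lambda^\theta)^3\le\big(E_0(\bar L^\theta)^3\big)^d. \tag{23}
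$$

The quantity $E_0[L_sL_{s'}]-1$ equals both $E_0[(L_s-1)(L_{s'}-1)]$ and $E_0[(L_s-1)L_{s'}]$. For $|s|\le|s'|$, use the first expression when $|s'|\le1$ and the second otherwise. Then (5) gives

$$
E_0[L_sL_{s'}]-1\le C\big(s^2\min(s'^2,1)+|s|^\kappa\big). \tag{24}
$$

*Proof of (a):* Put $K=1+I_d+J_d$ and $h=\bar L^\theta-1$. Then $E_0h=0$. By (24), $dE_0h^2\le CK$, and by (5), $\sup|h|\le CK$. Thus (23) gives, for each sign,

$$
E_0(\Lambda^\theta)^3\le\exp\{d(3+\sup|h|)E_0h^2\}\le e^{CK^2}. \tag{25}
$$

Next we claim that

$$
\log E_0[L_s^+L_{s'}^-]\ge-Cs^2s'^2 .
$$

If $|s|$ and $|s'|$ are both below a small constant, this follows from $|E_0[L_s^+L_{s'}^-]-1|\le Cs^2s'^2$. Otherwise it follows from the first inequality in (5), which gives $E_0[L_s^+L_{s'}^-]\ge\exp\{-C\min(s^2,s'^2)\}$.

Jensen's inequality over the two permutations now yields

$$
E_0[\Lambda_+^\theta\Lambda_-^\theta]\ge\exp\Big\{\frac1d\sum_{k,l}\log E_0[L^+_{\theta_k}L^-_{\theta_l}]\Big\}\ge e^{-CI_d}. \tag{26}
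$$

Since $xy\le\min(x,y)^{1/2}\max(x,y)^{3/2}$ for $x,y\ge0$, the Cauchy–Schwarz inequality gives

$$
\big(E_0[\Lambda_+^\theta\Lambda_-^\theta]\big)^2\le E_0\min(\Lambda_+^\theta,\Lambda_-^\theta)\cdot E_0\big[(\Lambda_+^\theta)^3+(\Lambda_-^\theta)^3\big].
$$

Combining this with (22), (25) and (26) proves (a).

*Proof of (b):* We mix over scales, as is usual in lower bounds for adaptive testing [18]. For large $d$ let

$$
B=\big\lfloor(\tfrac18\log_2d)^{1/2}\big\rfloor,\qquad M=\frac{\max\{1,\eta_d(\log d)^{1/2}\}}{B}.
$$

Then $M\to0$. For $i=1,\dots,B$, choose $j_i$ independently and uniformly from $\{(2i-1)B+1,\dots,2iB\}$. Let $\theta$ have $2^{j_i}$ entries equal to $(Md\,4^{-j_i})^{1/\kappa}$ for each $i$, and let its other entries be zero.

Since $4^{j_i}\le d^{1/2}$, there are at most $2d^{1/4}$ nonzero entries, and they are all at least one when $d$ is large. Every such $\theta$ satisfies $J_d\ge MB\ge\eta_d(\log d)^{1/2}$.

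For two independent choices $\theta$ and $\theta'$, (23) and (24) give

$$
\log E_0[\Lambda_\pm^\theta\Lambda_\pm^{\theta'}]\le\frac Cd\sum_{k,l}\min(\theta_k,\theta_l')^\kappa
=CM\sum_{i,i'}2^{-|j_i-j'_{i'}|}
\le CM\Big(B^22^{-B}+\sum_i2^{-|j_i-j_i'|}\Big).
$$

The variables $2^{-|j_i-j'_i|}$ are independent, lie in $[0,1]$ and have means at most $3/B$. Let $\bar\Lambda_\pm$ be the average of $\Lambda_\pm^\theta$ over the random choice of $\theta$. Using $e^{CMx}\le1+(e^{CM}-1)x$ on $[0,1]$, we obtain

$$
E_0\bar\Lambda_\pm^2\le\exp\{CMB^22^{-B}+3(e^{CM}-1)\}\longrightarrow1 .
$$

Since $E_0\bar\Lambda_\pm=1$, it follows that $E_0|\bar\Lambda_\pm-1|\to0$. By the identity in (22), the average of $e_++e_-$ over $\theta$ tends to one. Choosing for each $d$ a vector $\theta$ at which $e_++e_-$ is at least this average proves (b). □
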